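\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\B}{\{0,1\}}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathbin{\mathsf U}}
\newcommand{\F}{\mathsf F}
\newcommand{\C}{\mathsf C}
\newcommand{\E}{\mathsf E}
\newcommand{\A}{\mathsf A}
\newcommand{\sw}{\operatorname{sw}}

\title{Path Checking for Arbitrary Modalities\\ and Tree Checking for Metric CTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path checking for LTL, and for metric temporal logic (MTL) over monotonic data words, is in NC, but several small extensions are P-complete. We give semantic criteria for both outcomes. They apply over finite data words to LTL extended by arbitrary modalities that can themselves be evaluated in NC. If every modality preserves the left-to-right order of changes in each argument, then path checking is in NC. For repeatable modalities, which include all modalities of bounded horizon, we prove two lower bounds. If a modality is not variation diminishing, even up to negation, then path checking is P-complete. If it fails to preserve order, again up to negation, then path checking is at least as hard as tree checking for metric CTL over monotonic trees, whose parallel complexity was left open by Feng, Lohrey and Quaas.

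We show that this last problem is NC-equivalent to evaluating planar monotone circuits over a finite chain. We do not decide whether it is in NC, but we settle the question for monotone circuits: it needs depth $n^{\Omega(1)}$, whereas CTL over trees and MTL over monotonic words have monotone depth $O(\log^5 n)$. As applications, over monotonic words, path checking for MTL with past and Pnueli modalities is in NC, while one modality that counts to three makes it P-complete.
\end{abstract}

\section{Introduction}

\emph{Linear temporal logic} (LTL) and its timed extension MTL~\cite{Koy90} are often used to monitor single runs of a system. The underlying decision problem is \emph{path checking}: does a given word satisfy a given formula~\cite{MS03}? Dynamic programming solves it in polynomial time, so the main complexity question is whether it can be parallelized.

Kuhtz and Finkbeiner~\cite{KF09} showed that path checking for LTL is in $\mathrm{AC}^1(\mathrm{LogDCFL})\subseteq\mathrm{NC}$. Bundala and Ouaknine~\cite{BO14} extended this to MTL over finite timed words. Both proofs build a planar monotone circuit for each operator, and such circuits can be evaluated in NC~\cite{Yan91,DK95}. These results are fragile. Path checking becomes P-complete if exclusive or is added to LTL with past~\cite{BO14}. Feng, Lohrey and Quaas~\cite{FLQ17} proved P-completeness for MTL over non-monotonic data words, for MTL with unions of intervals, and for the logic TPTL with one register. Each of these results concerns one particular logic.

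Feng, Lohrey and Quaas also asked about \emph{tree checking}. For CTL this problem is in $\mathrm{AC}^2(\mathrm{LogDCFL})$~\cite{Kuh10}. They suggested combining this algorithm with the one for MTL, in order to obtain the same bound for metric CTL (MCTL) over trees whose data values do not decrease along branches.

In this paper we consider all modalities at once, and we find that the question about MCTL governs the general case. Fixing all arguments of a modality but one gives a map on bit vectors. We isolate two properties of such maps. A map is \emph{orderly} if two successive increases of the input, one to the left of the other, cause increases of the output in the same left-to-right order. It is \emph{variation diminishing} if the pattern of signs in the difference of two outputs always occurs in the difference of the inputs. The second notion is a Boolean version of a classical property of totally positive matrices~\cite{Kar68} and of cooperative tridiagonal systems~\cite{Smi84}. The first property implies the second, and we take both up to negation.

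We assume throughout that a single modality can be evaluated in NC. The lower bounds also assume that the offending map is \emph{repeatable}, meaning that many independent copies of it can be placed on one word. This is automatic for modalities of bounded horizon. Our results are as follows.
\begin{itemize}
\item If all maps are orderly, then path checking is in NC (Theorem~\ref{thm:nc}). The algorithm uses the modalities only as black boxes.
\item If some map is not variation diminishing, then path checking is P-complete (Theorem~\ref{thm:p}).
\item If some map is not orderly, then path checking is hard for the value problem PCV of planar monotone circuits over a finite chain (Theorem~\ref{thm:pcv}). If the modalities are monotone, it also needs monotone circuits of depth $n^{\Omega(1)}$ (Theorem~\ref{thm:monlow}).
\item Tree checking for MCTL is NC-equivalent to PCV and needs monotone depth $n^{\Omega(1)}$ (Theorem~\ref{thm:mctl}). In contrast, CTL over trees and MTL over monotonic words have monotone depth $O(\log^5n)$ (Theorem~\ref{thm:monup}).
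\end{itemize}
So orderliness is the exact frontier of parallel path checking for repeatable modalities if, and only if, tree checking for MCTL is not in NC. We prove the latter statement only for monotone circuits, using a lifting theorem of de~Rezende et al.~\cite{dR20}. For unrestricted circuits it remains open. Table~\ref{tab} lists consequences for concrete logics. For MTL itself, our general algorithm does not improve the bound of~\cite{BO14}.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
\textbf{Logic} & \textbf{Complexity} & \textbf{Source}\\ \hline
MTL & in $\mathrm{AC}^1(\mathrm{LogDCFL})$ & \cite{BO14}\\
CTL (trees) & in $\mathrm{AC}^2(\mathrm{LogDCFL})$ & \cite{Kuh10}\\
MTL with past, generalised until, Pnueli & in NC & Cor.~\ref{cor:nc}\\ \hline
MCTL (trees) & equivalent to PCV & Thm.~\ref{thm:mctl}\\
MTL with $\C^2_I$ & equivalent to PCV & Prop.~\ref{prop:c2}\\ \hline
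LTL with $\C^k_{[0,2]}$, any fixed $k\ge3$ & P-complete & Cor.~\ref{cor:p}\\
LTL with $\F_S$, any finite non-interval $S$ & P-complete & Cor.~\ref{cor:p}
\end{tabular}
\caption{Path and tree checking over finite structures with monotonic data values.}
\label{tab}
\end{table}

\section{Temporal Logics with Arbitrary Modalities}

\paragraph{Data Words and Trees.}
A \emph{data word} is a finite sequence $(P_1,d_1)\dots(P_n,d_n)$, where $P_i$ is a set of propositions and $d_i\in\N$ is given in binary. It is \emph{monotonic} if $d_1\le\dots\le d_n$. A \emph{monotonic tree} is a finite rooted tree, labelled in the same way, whose branches are monotonic. The set of propositions is part of the input. Formulas are given as syntax trees, without sharing.

\paragraph{Modalities.}
A $k$-ary \emph{modality} $M$ assigns to each data sequence $d\in\N^n$ a map $M_d\colon(\B^n)^k\to\B^n$. The truth vector of $M(\varphi_1,\dots,\varphi_k)$ is $M_d$ applied to the truth vectors of the $\varphi_j$. A word satisfies a formula if the formula holds at its first position. We use the following examples, where $I$ is an interval and $i$ is the current position.
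\begin{itemize}
\item The MTL modality $\varphi\U_I\psi$ holds if some $j>i$ with $d_j-d_i\in I$ satisfies $\psi$, and $\varphi$ holds strictly between $i$ and $j$. We call $j$ a \emph{witness}. We write $\U$ if there is no constraint.
\item The \emph{generalised until} of~\cite{HOW19} has a further parameter $c$. It requires $\varphi$ only at those intermediate positions $l$ with $d_l-d_i>c$.
\item For $S\subseteq\N$, the formula $\F_S\varphi$ holds if some $j>i$ with $d_j-d_i\in S$ satisfies $\varphi$.
\item The \emph{counting modality} $\C^k_I\varphi$ holds if at least $k$ positions $j>i$ with $d_j-d_i\in I$ satisfy $\varphi$. The \emph{Pnueli modality} $\mathsf{Pn}_I(\varphi_1,\dots,\varphi_k)$ holds if there are $k$ such positions that satisfy $\varphi_1,\dots,\varphi_k$ in this order; see~\cite{HR07}.
\end{itemize}
Past modalities are the mirror images of these.

A \emph{logic} consists of $\mathrm{true}$, propositions, $\neg$, $\wedge$, $\U$ and a set of further modalities. It is interpreted either over all data words or over all monotonic ones. It is part of the definition that $M_d(x^1,\dots,x^k)$ can be computed in NC from the name of $M$, the sequence $d$ and the arguments.

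The logic MCTL is interpreted over monotonic trees. It has Boolean connectives and the operators $\E(\varphi\U_I\psi)$ and $\A(\varphi\U_I\psi)$. They state that some (respectively, every) maximal path from the current node contains a witness. CTL is the fragment without constraints.

\paragraph{Sections.}
A \emph{section} of a logic is a map $f\colon\B^n\to\B^n$ obtained from one of its modalities by fixing an admissible data sequence and all arguments but one. Vectors are ordered componentwise. The \emph{dual} of $f$ is $f^d(x)=1-f(1-x)$. We write $u\prec v$ if every nonzero entry of $u$ lies to the left of every nonzero entry of $v$. The \emph{sign word} $\sw(u)$ is obtained from the signs of the entries of $u$ by deleting zeros and merging repetitions. For example, $\sw(1,0,1,-1,-1,1)={+}{-}{+}$.

\begin{definition}
The map $f$ is \emph{orderly} if it is monotone and, for all $a\le b\le c$,
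\begin{align*}
b-a\prec c-b&\ \Longrightarrow\ f(b)-f(a)\prec f(c)-f(b),\\
c-b\prec b-a&\ \Longrightarrow\ f(c)-f(b)\prec f(b)-f(a).
\end{align*}
It is \emph{variation diminishing} if $\sw(f(a)-f(b))$ is a subsequence of $\sw(a-b)$ for all $a,b$. It has one of these properties \emph{up to negation} if $f$ or $1-f$ has it.
\end{definition}

\begin{definition}
A section $f\colon\B^r\to\B^r$ of $M$ is \emph{repeatable} if, given $N$ in unary, one can compute in logarithmic space the data sequence and fixed arguments of a section $f'$ of $M$, and $N$ disjoint intervals of $r$ positions, called \emph{cells}, with the following property. On every input that is zero outside the cells, $f'$ acts on each cell as $f$.
\end{definition}

A modality has \emph{bounded horizon} $c$ if its value at $i$ depends only on the subsequence of positions $j$ with $|d_j-d_i|\le c$, labelled by the differences $d_j-d_i$, by the arguments, and by a mark on $i$. All its sections are repeatable: concatenate $d,d+K,d+2K,\dots$ for some $K>c+\max d$. Sections of $\U_I$ are repeatable for unbounded $I$ as well, since we can separate the copies by positions where both arguments are false.

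\section{Background from Complexity Theory}

We refer to~\cite{GHR95} for NC and P-completeness. Hardness is with respect to logspace many-one reductions. Two problems are \emph{NC-equivalent} if each can be solved in NC with polylogarithmically many rounds of parallel queries to the other.

\paragraph{Planar Chain Circuits.}
A \emph{planar chain circuit} over $[0,q]=\{0,\dots,q\}$, with $q$ in unary, transforms a row of wires, each of which carries a number in $[0,q]$. It is a sequence of steps of four kinds:
\begin{itemize}
\item duplicate a wire, placing the copy next to it;
\item delete a wire;
\item insert, anywhere, a wire that carries a constant or a Boolean input variable;
\item replace two adjacent wires $y,z$ by $g(y,z)$, where the \emph{gate} $g$ is nondecreasing in both arguments and is given by its table.
\end{itemize}
Unary gates are a special case. A recurrence $e_i=g_i(x_i,e_{i+1})$ can be evaluated from right to left, which turns the row $(x_i)_i$ into $(e_i)_i$. We call this a \emph{sweep}. An instance of the problem PCV is a circuit without variables that turns the empty row into one wire. The question is whether this wire is nonzero. The case $q=1$ is that of layered planar monotone Boolean circuits.

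For $f\colon\B^r\to\B^r$, an \emph{$f$-circuit} is a planar chain circuit with $q=1$ that may in addition apply $f$ or $f^d$ to $r$ adjacent wires.

\paragraph{Monotone Depth.}
Suppose that all modalities of a logic are monotone in all arguments. A formula is \emph{positive} if every proposition occurs under an even number of negations. Fix a positive formula and the shape and data values of a word or tree. The truth of the formula is then a monotone function of the bits ``$p$ holds at $v$''. The \emph{monotone depth} of the logic is the worst-case depth that these functions need in fan-in two $\{\wedge,\vee\}$-circuits, in terms of the total size $n$ of formula and structure.

By Karchmer and Wigderson~\cite{KW90}, the depth of a monotone function equals the deterministic communication complexity of the following game. Alice has an accepted input and Bob has a rejected input. They must find a variable that is $1$ for Alice and $0$ for Bob.

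The \emph{pyramid} of height $h$ has rows of $h,h-1,\dots,1$ vertices. Each vertex outside the first row has two adjacent predecessors in the row before. Its \emph{pebbling formula} has a variable $z_v$ for each vertex. For each $v$ there is a clause saying that $z_v$ is true if the variables of all predecessors are true, and one more clause says that the variable of the apex is false.

\begin{theorem}[de Rezende et al.~\cite{dR20}]\label{thm:lift}
Let $V$ be the vertex set of the pyramid of height $h$, and let $g\colon X\times Y\to\B$ have rank at least $100|V|$ as a rational matrix. Give $a\in X^V$ to Alice and $b\in Y^V$ to Bob, and put $z_v=g(a_v,b_v)$. Finding a falsified clause of the pebbling formula requires at least $h$ bits of deterministic communication.
\end{theorem}

This combines Theorem~3.1 and Lemma~1.4 of~\cite{dR20} with Cook's lower bound of $h$ on the pebbling price of the pyramid~\cite{Coo74}.

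\section{Upper Complexity Bounds}

\subsection{NC Upper Bound for Orderly Modalities}

\begin{theorem}\label{thm:nc}
If every section of a logic is orderly up to negation, then its path-checking problem is in NC.
\end{theorem}

We prove three lemmas first.

\begin{lemma}\label{lem:closure}
Orderly maps are closed under composition and under taking duals. Moreover, $f$ is orderly if each nonconstant output $f(x)_i$ is the disjunction of $x$ over an interval $[L_i,R_i]$, where $L_i$ and $R_i$ are nondecreasing in $i$. The same holds for conjunctions.
\end{lemma}

\begin{proof}
Closure under composition is immediate. Dualizing reverses the chain $a\le b\le c$ and so exchanges the two implications.

Now let $f$ consist of disjunctions. Suppose that output $i$ changes from $a$ to $b$ and output $j$ changes from $b$ to $c$. Then $[L_i,R_i]$ contains a nonzero position $e$ of $b-a$, and $[L_j,R_j]$ contains a nonzero position $e'$ of $c-b$. Since $f(b)_j=0$, we have $e\notin[L_j,R_j]$. If $e<e'$, then $L_i\le e<L_j$, so $i<j$. If $e>e'$, then $R_i>R_j$, so $i>j$. Conjunctions are dual.
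\end{proof}

\begin{example}\label{ex:orderly}
In a monotonic word, the positions $j>i$ with $d_j-d_i\in I$ form a window $[L_i,R_i]$ with nondecreasing endpoints. For $\U$ this holds in every word. An ordinary or generalised until requires $\varphi$ from some position $K_i$ on, and $K_i$ is nondecreasing too.

If $\varphi$ is fixed, output $i$ is the disjunction of $\psi$ over $[L_i,\min(R_i,l_i)]$, where $l_i$ is the first position $\ge K_i$ at which $\varphi$ fails. If $\psi$ is fixed, output $i$ is $0$ or the conjunction of $\varphi$ over $[K_i,j_i-1]$, where $j_i$ is the first $\psi$-position $\ge L_i$.

For the $l$-th argument of a Pnueli modality, match $\varphi_1,\dots,\varphi_{l-1}$ greedily from $L_i$ to the right, and $\varphi_k,\dots,\varphi_{l+1}$ greedily from $R_i$ to the left. Output $i$ is $0$ or the disjunction of $\varphi_l$ over the gap between the two matches.

In all these cases the endpoints are nondecreasing, so the sections are orderly. So are their mirror images and the sections of $\wedge$.
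\end{example}

The next lemma is the key to the algorithm. It leaves only two candidates for an entire output vector.

\begin{lemma}\label{lem:two}
Let $f$ be orderly, and cut an input into a prefix $y$ and a suffix $z$. Then $f(y,z)$ equals
\[
\mathit{lo}=f(y,0)\vee f(0,z)\qquad\text{or}\qquad \mathit{hi}=f(y,1)\wedge f(1,z),
\]
where $0$ and $1$ denote constant vectors.
\end{lemma}

\begin{proof}
We have $\mathit{lo}\le f(y,z)\le\mathit{hi}$. Suppose that $\mathit{lo}_i<f(y,z)_i$ and $f(y,z)_j<\mathit{hi}_j$. In both of the chains
\[
(0,z)\le(y,z)\le(y,1)\qquad\text{and}\qquad(y,0)\le(y,z)\le(1,z),
\]
output $i$ changes in the first step and output $j$ in the second. The first chain gives $i<j$, and the second gives $j<i$.
\end{proof}

\begin{lemma}\label{lem:run}
Let $f_1,\dots,f_T\colon\B^n\to\B^n$ be orderly maps given by oracles. The \emph{run} $x,f_1(x),f_2(f_1(x)),\dots$ of a given vector $x$ can be computed in NC with $O(\log T\log n)$ rounds of queries.
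\end{lemma}

\begin{proof}
For an interval $J$ and bits $c,c'$, let $x^{c,J,c'}$ be equal to $x$ on $J$, to $c$ on the left of $J$, and to $c'$ on the right of $J$. Call a vector \emph{basic} if it has this form with $|J|=1$. There are at most $8n$ basic vectors.

First suppose that the runs of all basic vectors are known. We compute the runs of the four vectors $x^{c,J,c'}$ for all $J$ in a balanced binary tree of intervals, from the leaves upwards. Let $J$ have the halves $J_1<J_2$, and cut $x^{c,J,c'}=(y,z)$ between them. The vectors $(y,0)$, $(y,1)$, $(0,z)$, $(1,z)$ are
\[
x^{c,J_1,0},\quad x^{c,J_1,1},\quad x^{0,J_2,c'},\quad x^{1,J_2,c'},
\]
so their runs are known. Lemma~\ref{lem:two}, applied to $f_t\circ\dots\circ f_1$, gives two candidates for the $t$-th vector of the required run. Apply $f_{t+1}$ to both candidates, for all $t$ in parallel, and compare the results with the candidates for $t+1$. The run is now a path in a known graph of width two, and pointer jumping finds it. After $O(\log n)$ rounds we have the run of $x$.

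We compute the basic runs by recursion on $T$. Compute them for both halves of the sequence in parallel. Then continue each basic run of the first half through the second half, by the previous paragraph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
As in~\cite{KF09}, we reduce the formula to compositions of unary maps. Decompose its syntax tree into heavy paths, which always continue to a largest child. A branch leaves a heavy path $O(\log n)$ times. So, in $O(\log n)$ rounds, it suffices to evaluate a heavy path $\psi_0,\dots,\psi_T$, where $\psi_0$ is atomic and all subformulas hanging off the path have been evaluated.

The vector of $\psi_t$ arises from that of $\psi_{t-1}$ by a map $f_t$, which is a negation or a section. If $f_t(0)\le f_t(1)$, then $f_t$ is orderly. Otherwise $1-f_t$ is orderly. Complement the vector of $\psi_t$ whenever an odd number of $f_1,\dots,f_t$ are of the second kind. Consecutive vectors are then related by orderly maps or their duals, and Lemma~\ref{lem:run} applies.
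\end{proof}

Example~\ref{ex:orderly} now gives the following result. It covers the logic that Ho, Ouaknine and Worrell~\cite{HOW19} introduced to obtain first-order expressive completeness over timed words.

\begin{corollary}\label{cor:nc}
Over monotonic data words, path checking is in NC for MTL extended by generalised until, Pnueli modalities of all arities, and the past versions of all these modalities.
\end{corollary}

\subsection{Monotone Upper Bounds for MTL and CTL}

The algorithm above compares vectors, so it is not monotone. For the separation in Section~\ref{sec:tree} we need a different argument.

\begin{theorem}\label{thm:monup}
MTL over monotonic data words and CTL over trees have monotone depth $O(\log^5n)$.
\end{theorem}

The \emph{graph} of a planar chain circuit has the wires of the $t$-th row as its layer $t$, for $t\ge0$. The \emph{children} of a vertex are the wires of the previous row from which it is obtained. There are at most two, and they are adjacent. If $u<u'$ lie in one layer, then no child of $u$ lies to the right of a child of $u'$.

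\begin{lemma}\label{lem:game}
Let Alice and Bob hold vertex sets $A$ and $B$ in such a graph of size $n$, and call the vertices of $A\cap B$ \emph{common}. Given a common vertex, they can find a common vertex without a common child by exchanging $O(\log^4n)$ bits.
\end{lemma}

\begin{proof}
The players maintain a common vertex $v$. Each player always discards the vertices that cannot be reached from $v$ inside his or her own set. This does not affect the children of the remaining vertices. They also maintain a layer $t_0$ below $v$ that has no common vertex, with $t_0=-1$ at the start. If $v$ is in layer $t_0+1$, they are done. Otherwise let $t$ be the layer halfway between. We show that with $O(\log^3n)$ bits they can move $v$ to layer $t$, or reach a situation in which they can set $t_0=t$.

They maintain an interval $J$ of layer $t$ that contains all common vertices of this layer. If $|J|\le1$, they finish by a direct test. Otherwise they split $J$ into halves $J_1<J_2$. A vertex is \emph{mixed} for a player if it reaches both halves inside that player's set. It suffices to find, with $O(\log^2n)$ bits, a common vertex in a layer $\ge t$ that is not mixed for one of the players. Moving $v$ there allows them to halve $J$.

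We may thus assume that $v$ is mixed for both. Each player names a lowest mixed vertex. By symmetry, let Alice's be in layer $r>t$ and Bob's in a layer $\le r$. Now any common vertex in the layers $t,\dots,r-1$ will do. Alice's vertex has adjacent children $a_1,a_2\in A$ that reach $J_1$ and $J_2$, respectively. Bob has equal or adjacent vertices $b_1,b_2\in B$ in layer $r-1$ that reach $J_1$ and $J_2$. He takes the children of his vertex if it is in layer $r$, and otherwise one vertex on a path from $v$ to it.

If $b_2\le a_1$, then Bob's path from $b_2$ to $J_2$ starts weakly to the left of Alice's path from $a_1$ to $J_1$, and ends strictly to its right. Binary search finds consecutive layers at which the order changes. Since edges do not cross, the paths meet in the upper one. The case $b_1\ge a_2$ is symmetric. In the remaining case
\[
b_2\ge a_1+1\ge a_2\ge b_1+1\ge b_2,
\]
so $a_2=b_2$ is common.
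\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monup}]
Remove negations by using dual operators. In the Karchmer--Wigderson game, the players maintain a subformula and a node at which it is true for Alice and false for Bob. Consider the heavy path of this subformula, and the heavy path $v_1,\dots,v_m$ of the tree that starts at this node. For a word, the latter is the whole suffix. A \emph{side value} is one of the following: a labelling bit, the value at some $v_i$ of a subformula hanging off the first path, or the value of a subformula at a node hanging off the second path.

We claim that the values along the two paths are computed by a Boolean planar circuit of polynomial size whose gates and constants may also depend on side values, through monotone circuits of logarithmic depth. Given this, let $A$ be the set of wires that are true for Alice, and $B$ the set of wires that are false for Bob. Lemma~\ref{lem:game} finds a common wire without a common child. With $O(\log n)$ further bits, the players find a side value that is true for Alice and false for Bob. This ends the game, halves the subformula, or halves the subtree. So there are $O(\log n)$ phases.

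It remains to prove the claim for one operator, with one argument $x$ carried by wires. Boolean connectives are trivial, and dual operators have dual circuits. The values $e_i$ of $\E(\varphi\U\psi)$ at the nodes $v_i$ satisfy $e_m=0$ and
\[
e_i=s_i\vee\big(\psi_{i+1}\vee(\varphi_{i+1}\wedge e_{i+1})\big),
\]
where $s_i$ is the disjunction of the same bracketed expression over the other children of $v_i$. This is a sweep. For $\A$, the outer disjunction and the one defining $s_i$ become conjunctions.

For $\U_I$ on a word we use the planar array of~\cite[Section~4]{BO14}. Suppose that a gate computes $G_{p,r}$ from $G_{p,r-1}$ and $G_{p+1,r}$. Then the row $(G_{p,p})_p$ can be turned into $(G_{p_i,r_i})_i$ whenever $p_i\le r_i$ and both sequences are nondecreasing. Indeed, compute the entries for all subintervals of the $[p_i,r_i]$ by increasing length, and retain the outputs. No output is enclosed, because none of these intervals lies strictly inside another at both ends.

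Let $[L_i,R_i]$ be the window of $i$. An empty window gives output $0$. If $x=\psi$, put
\[
G_{p,p}=x_p,\qquad G_{p,r}=G_{p,r-1}\vee(\varphi_p\wedge G_{p+1,r}).
\]
Output $i$ is $G_{L_i,R_i}\wedge\bigwedge_{i<l<L_i}\varphi_l$. If $x=\varphi$, put $G_{p,r}=x_p\wedge\dots\wedge x_r\wedge(x\U\psi)_r$. Then
\[
G_{p,p}=x_p\wedge(\psi_{p+1}\vee G_{p+1,p+1}),\qquad G_{p,r}=G_{p,r-1}\wedge G_{p+1,r},
\]
so a sweep gives the first row of the array. Output $i$ is the conjunction of $\bigvee_{L_i\le j\le R_i}\psi_j$ with $G_{i+1,L_i-1}$ if $L_i>i+1$, and with $\psi_{i+1}\vee G_{i+1,i+1}$ otherwise.
\end{proof}

\section{Lower Complexity Bounds}

In this section $f$ is a repeatable section of a modality $M$, and $f$ is not orderly up to negation. In particular, $f$ is not constant. If $f$ is antitone, we replace $M$ by $\neg M$. So we may assume that $f$ is not antitone. Then there are an input position $e$, an output position $e'$ and values for the other inputs such that
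\begin{equation}\label{eq:id}
f(x)_{e'}=x_e .
\end{equation}

\subsection{PCV-Hardness}

\begin{theorem}\label{thm:pcv}
If a logic has a repeatable section that is not orderly up to negation, then its path-checking problem is PCV-hard.
\end{theorem}

The proof consists of three simulations. The first follows the idea in~\cite[Section~3]{BO14} of storing one layer of a circuit in the truth vector of a subformula.

\begin{lemma}\label{lem:embed}
From an $f$-circuit that turns the empty row into one wire, one can compute in logarithmic space a formula and a word such that the truth value of the formula is the value of this wire. Each input variable becomes a labelling bit. If all modalities are monotone, the formula can be chosen positive.
\end{lemma}

\begin{proof}
Let the circuit have $T$ steps and rows of length at most $m$. We use the data sequence of a section $f'$ with $O(mT)$ cells, and work through it from right to left. A set of positions stands for a fresh proposition that holds exactly there. A formula $\psi$ \emph{stores} the row $y_1,\dots,y_l$ at $\pi=\{\pi_1<\dots<\pi_l\}$ if its value at $\pi_j$ is $y_j$. We begin with $\psi=\mathrm{true}$.

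The formula $\mathsf N_P\psi=(\neg P)\U(P\wedge\psi)$ reads $\psi$ at the next position of $P$. Hence, if $\pi'$ is any set of $l$ positions to the left of $\pi_1$, then $l$ applications of $\mathsf N_{\pi\cup\pi'}$ move the row to $\pi'$. Every step starts with such a move into $O(m)$ unused cells.

For the ordinary steps we choose positions that are at least three apart.
\begin{itemize}
\item To delete a wire, forget its position.
\item To duplicate $y_j$, note that $\mathsf N_\pi\psi$ has the value $y_i$ at both $\pi_i-2$ and $\pi_i-1$, for all $i$.
\item To insert a wire at a free position $\rho$, take $(\psi\wedge\neg\{\rho\})\vee p$. Here the fresh proposition $p$ is false outside $\rho$, and its value at $\rho$ is the inserted bit.
\item The formula $\neg(\pi\setminus\{\pi_j\})\U(\pi\wedge\psi)$ has the value $y_j\vee y_{j+1}$ at $\pi_j-1$, and $y_i$ at every other $\pi_i-1$. For a conjunction, negate before and after.
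\end{itemize}

To apply $f$, move its $r$ input wires to the positions of one cell. Move every other wire to position $e$ of a cell of its own, keeping the order. Overwrite all remaining positions, using a formula $(\psi\wedge P)\vee P'$: with the constants from~\eqref{eq:id} in these single-wire cells, and with $0$ elsewhere. Then apply $M$, with propositions for the fixed arguments of $f'$. The other wires reappear at position $e'$ of their cells. To apply $f^d$, negate before and after.

Each step uses $\psi$ once and adds $O(m)$ operators. A final $\mathsf N_\pi$ brings the output to the first position. If $M$ is monotone, then $\psi$ and the input propositions always stay under an even number of negations. Any other occurrence of a proposition can be replaced by the negation of its complement.
\end{proof}

The \emph{comparators} are the maps $(x,y)\mapsto(x\wedge y,x\vee y)$ and $(x,y)\mapsto(x\vee y,x\wedge y)$.

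\begin{lemma}\label{lem:comp}
Both comparators are computed by $f$-circuits.
\end{lemma}

\begin{proof}
Suppose that $f$ is monotone and that $a\le b\le c$ violates the first implication. Then $b-a\prec c-b$, some output $i$ changes in the first step, and some output $j<i$ changes in the second. Feed copies of $x$ into the nonzero positions of $b-a$, copies of $y$ into those of $c-b$, and the entries of $a$ into all other positions. Output $j$ is then $y$ or $x\wedge y$, and output $i$ is $x$ or $x\vee y$. Call these values $u$ and $w$. Keeping copies of the inputs on the outside, we obtain
\[
(x,u,w,y)\ \mapsto\ (x\wedge u,\,w\vee y)=(x\wedge y,\,x\vee y).
\]
The dual circuit computes the other comparator. A violation of the second implication is the mirror image.

If $f$ is not monotone, then fixing all inputs but one yields a negation, and we use the planar crossover of Goldschlager~\cite{Gol77}. With $s=\neg(x\wedge y)$ we have $x\oplus y=(x\wedge s)\vee(s\wedge y)$, and the row $(x,x\oplus y,y)$ yields $(y,x)$. With crossovers, comparators are immediate.
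\end{proof}

\begin{lemma}\label{lem:chain}
A planar chain circuit can be translated in logarithmic space into a Boolean planar circuit with comparators, in which a number $y\in[0,q]$ is represented by the block of wires $[y\ge1],\dots,[y\ge q]$.
\end{lemma}

\begin{proof}
If one of two adjacent wires always implies the other, then a suitable comparator exchanges them. So a block can be replaced by any sequence of its own wires and constants. This duplicates a number and applies nondecreasing unary maps to it. Sorting two adjacent blocks adds their numbers. We allow intermediate numbers of polynomial size.

It remains to simulate a gate $g(y,z)$. With $s=y+z$, compute
\[
(y,z)\ \mapsto\ (y,s,s,z)\ \mapsto\ (qy+s,\ s+qz)=(\lambda,\mu).
\]
The functions $\lambda$ and $\mu$ number the grid $[0,q]^2$ in its two lexicographic orders. They order any two incomparable points in opposite ways. Let $\kappa$ number the grid by increasing value of $g$, with ties broken by $\lambda$. Then $\kappa$ respects the componentwise order, and $g$ is a nondecreasing function of $\kappa$. So it suffices to turn the left block from $\lambda$ into $\kappa$.

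Move the points to their final ranks one after the other, in the order of $\kappa$, by exchanges of consecutive points. This takes $O(q^4)$ exchanges, and each pair is exchanged at most once. All intermediate ranks can be computed in logarithmic space by counting.

Let $\nu$ be the current numbering, and suppose that the points $P,P'$ with $\nu(P)=r$ and $\nu(P')=r+1$ are to be exchanged. We have $\lambda(P)<\lambda(P')$ and $\kappa(P)>\kappa(P')$. So the points are incomparable, and $\mu(P)>\mu(P')$. The exchange affects only the wire $[\nu\ge r+1]$, which must become
\[
[\nu\ge r+2]\vee\big([\nu\ge r]\wedge[\mu\ge\mu(P)]\big).
\]
Bring copies of these three wires to the border between the two blocks, compute the new wire there, and delete the old one. The new wire is comparable with all remaining wires of the left block, so it can be moved to its place.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pcv}]
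Compose Lemmas~\ref{lem:chain}, \ref{lem:comp} and~\ref{lem:embed}.
\end{proof}

Both comparators can be computed from $x+y$. Hence Lemma~\ref{lem:chain} also shows that PCV reduces to its three-valued case $q=2$.

\subsection{P-Hardness}

\begin{theorem}\label{thm:p}
If a logic has a repeatable section that is not variation diminishing up to negation, then its path-checking problem is P-complete.
\end{theorem}

Such a section need not be able to cross or to negate single wires. We therefore encode a bit by an alternating block of wires. A crossing consumes one alternation, and the section restores it. We first check that the standing assumption of this section holds.

\begin{lemma}\label{lem:vd}
Every orderly map is variation diminishing.
\end{lemma}

\begin{proof}
Let $g$ be orderly and $\sw(a-b)=\sigma_1\dots\sigma_k$ with $k\ge1$. Split the positions into intervals $J_1<\dots<J_k$ such that the nonzero entries of $a-b$ in $J_j$ have sign $\sigma_j$. Let $h_j$ be equal to $a$ on $J_1,\dots,J_j$ and to $b$ elsewhere, so that $h_0=b$ and $h_k=a$. For an output $i$ with $g(a)_i\ne g(b)_i$, let $j(i)$ be the least $j$ with $g(h_j)_i\ne g(b)_i$. By monotonicity, $g(a)_i-g(b)_i$ has sign $\sigma_{j(i)}$. It suffices to show that $j(i)<j(i')$ for all outputs $i<i'$ of opposite signs.

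Suppose instead that $j=j(i')<j(i)$. By duality we may assume $\sigma_j={+}$, so that $g(b)_i=1$ and $g(a)_i=0$. Consider the chain
\[
h_{j-1}\wedge a\ \le\ h_{j-1}\ \le\ h_j .
\]
The first step takes place to the right of $J_j$ and changes output $i$. The second takes place inside $J_j$ and changes output $i'$. Hence $i'<i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
Membership in P follows by evaluating the subformulas bottom-up. Let $f$ be the given section. By Lemma~\ref{lem:vd}, it is not orderly up to negation, so Lemmas~\ref{lem:embed}--\ref{lem:chain} apply. It suffices to simulate circuits of NAND gates, whose value problem is P-complete~\cite{GHR95}, by $f$-circuits.

Choose $a,b$ such that $\sw(f(a)-f(b))$ is not a subsequence of $\sw(a-b)$. Let $k\ge1$ be the length of $\sw(a-b)$. Exchanging $a$ and $b$ if necessary, assume that this word begins with $+$. We encode a bit $x$ by the block $X(x)=(x,\neg x,x,\dots)$ of length $k$.

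\emph{Negation.} By duplicating wires and inserting constants, turn $X(x)$ into the vector that equals $a$ if $x=1$ and $b$ if $x=0$. Apply $f$. The alternating word $\sw(f(a)-f(b))$ either is longer than $k$, or has length $k$ and begins with $-$. In both cases it contains the alternating word of length $k$ that begins with $-$. Keeping $k$ suitable outputs, we obtain $X(\neg x)$.

\emph{Crossing.} There is a planar chain circuit that maps $(x,x',y)$, by way of $t=2x'+y$, to
\[
\big(x,\ [\,x+\lceil t/2\rceil\ge2\,],\ \lfloor t/2\rfloor\big)=\big(x,\ [\,x+x'+y\ge2\,],\ x'\big).
\]
By Lemmas~\ref{lem:comp} and~\ref{lem:chain}, this map has an $f$-circuit of constant size. It sends $(x,\neg x,y)$ to $(x,y,\neg x)$.

Now let a single wire $y$ stand to the right of $X(x)$. Negate the block, duplicate its first wire, and negate the block again. This gives $(\neg x,X(x),y)$. Apply the map above $k$ times, from right to left, to obtain $(\neg x,y,X(x))$. Delete the first wire. Thus $y$ has crossed the block and left it intact.

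\emph{Gates.} We keep one block for each gate evaluated so far. Inputs are blocks of constants. For a new gate $z=\neg(x\wedge y)$, we produce the $k$ wires of $X(z)$ one at a time, immediately to the left of the old blocks. Each wire is $x\wedge y$ or $\neg x\vee\neg y$. To fetch a literal, duplicate the first wire of its block, negating the block before and after if necessary, and move the copy across the blocks on its left. The resulting circuit has quadratic size and is computable in logarithmic space.
\end{proof}

\begin{corollary}\label{cor:p}
Over monotonic data words, path checking is P-complete for LTL extended by any one of the following modalities:
\begin{enumerate}
\item $\F_S$, where $S\subseteq\N$ is finite and not an interval;
\item $\C^k_{[0,2]}$, where $k\ge3$.
\end{enumerate}
\end{corollary}

\begin{proof}
These modalities are monotone and have bounded horizon. So it suffices to give a section that is not variation diminishing.

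(1) Let $a<c$ be consecutive elements of $S$ with $c-a\ge2$. On the data sequence $0,1,a+1,c$, the input $(0,0,x,y)$ gives an output that begins with $(y,x)$. So a difference with signs ${+}{-}$ produces one that begins with ${-}{+}$.

(2) Take six groups of positions, where group $j$ has data value $j$ and begins with a position at which the argument is $0$. At this position the modality counts the ones in the groups $j,j+1,j+2$. Let the groups further contain, in this order,
\[
(1),\quad(x),\quad(\neg x,\neg x),\quad(x,x),\quad(\neg x),\quad(1),
\]
and add $k-3$ ones to each of the groups $3$ and $6$. The counts at the first four groups are $k-x$, $k-1+x$, $k-x$ and $k-1+x$. So the outputs there are $\neg x,x,\neg x,x$. Comparing $x=1$ with $x=0$, the input signs are ${+}{-}{+}{-}$, while the output signs contain ${-}{+}{-}{+}$.
\end{proof}

Theorem~\ref{thm:p} also covers exclusive or, and MTL over non-monotonic words, since $\F_{\{3\}}$ exchanges two wires on the data sequence $1,0,3,4$. Our reduction uses $\U$ and propositions. The hardness proofs for finite words in~\cite{FLQ17} need neither, but use unboundedly many different constraints.

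\subsection{Lower Bounds on Monotone Depth}

\begin{theorem}\label{thm:monlow}
If all modalities of a logic are monotone and some repeatable section is not orderly, then the logic has monotone depth $n^{\Omega(1)}$.
\end{theorem}

\begin{proof}
Such a section is monotone and not constant, so its negation is not orderly either. Fixing labelling bits does not increase depth. By Lemmas~\ref{lem:embed}--\ref{lem:chain}, it therefore suffices to give a function of monotone depth at least $h$ that has a planar chain circuit of size $h^{O(1)}$ in which every variable is inserted once. We use an ordered variant of the generation function of Raz and McKenzie~\cite{RM99}.

Let $V$ be the vertex set of the pyramid of height $h$, with apex $o$, and let $q=100|V|$. The indices $\alpha,\beta,\gamma$ range over $[1,q]$, and $\max\emptyset=0$. A vertex $v$ in the first row has variables $t_{v,\gamma}$ and the value $\mathrm{val}(v)=\max\{\gamma\mid t_{v,\gamma}=1\}$. A vertex $v$ with predecessors $u,w$ has variables $t_{v,\alpha,\beta,\gamma}$ and the value
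\[
\mathrm{val}(v)=\max\{\gamma\mid t_{v,\alpha,\beta,\gamma}=1\text{ for some }\alpha\le\mathrm{val}(u),\ \beta\le\mathrm{val}(w)\}.
\]
With further variables $s_\gamma$, the function is $\bigvee_\gamma\big(s_\gamma\wedge[\mathrm{val}(o)\ge\gamma]\big)$.

\emph{The circuit.} We evaluate the pyramid row by row. Suppose that $y=\mathrm{val}(u)$ and $z=\mathrm{val}(w)$ are on adjacent wires. Let $z_\alpha$ be $z$ if $y\ge\alpha$, and $0$ otherwise. A gate computes $z_1$ from $y$ and $z$, and $z_{\alpha+1}$ from $y$ and $z_\alpha$. So we can produce the row $(y,z_q,\dots,z_1)$. From copies of $z_\alpha$ and inserted variables, compute all the numbers $\gamma\cdot[z_\alpha\ge\beta]\cdot t_{v,\alpha,\beta,\gamma}$ side by side, and take their maximum. The first row and the final disjunction are computed in the same way.

\emph{The depth.} Apply Theorem~\ref{thm:lift} to $g(a,b)=[a\le b]$ on $[1,q]^2$, which has rank $q$. Alice sets exactly the variables $t_{v,a_v}$, $t_{v,a_u,a_w,a_v}$ and $s_{a_o}$ to $1$. Then $\mathrm{val}(v)=a_v$ for all $v$, and her input is accepted. Bob sets exactly the following variables to $0$:
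\begin{itemize}
\item $t_{v,\gamma}$ with $\gamma>b_v$;
\item $t_{v,\alpha,\beta,\gamma}$ with $\alpha\le b_u$, $\beta\le b_w$ and $\gamma>b_v$;
\item $s_\gamma$ with $\gamma\le b_o$.
\end{itemize}
Then $\mathrm{val}(v)\le b_v$ for all $v$, and his input is rejected. Consider a variable that is $1$ for Alice and $0$ for Bob. If it belongs to a vertex $v$, then $a_v>b_v$, while $a_u\le b_u$ for all predecessors $u$. If it is some $s_\gamma$, then $a_o\le b_o$. In both cases it names a falsified clause. So the Karchmer--Wigderson game needs at least $h$ bits.
\end{proof}

\section{Tree Checking for Metric CTL}\label{sec:tree}

The \emph{tree-checking problem} asks whether a given formula holds at the root of a given monotonic tree.

\begin{theorem}\label{thm:mctl}
Tree checking for MCTL over monotonic trees is PCV-hard, is NC-equivalent to PCV, and has monotone depth $n^{\Omega(1)}$. The lower bounds hold already for binary trees whose data values are the depths of the nodes, and for CTL extended by the single operator $\E(\cdot\U_{[0,4]}\cdot)$.
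\end{theorem}

\begin{proof}
\emph{Lower bounds.} Take a path, the \emph{spine}, that consists of groups of five nodes $u_1,\dots,u_5$. Attach a path of three new nodes to each $u_3$. Let the proposition $\mathit{goal}$ hold at the end of each attached path and at each $u_5$. On the spine, $\varphi\U\psi$ is expressed by $\E(\varphi\U(\mathit{spine}\wedge\psi))$. Consider
\[
M\varphi=\E\big((\varphi\vee\neg\mathit{spine})\U_{[0,4]}\mathit{goal}\big).
\]
The only goal within distance $4$ of $u_1$ is $u_5$. From $u_2$, the end of the attached path is within distance $4$ too. So $M$ acts on each cell $u_1,\dots,u_4$ as
\[
f(x_1,x_2,x_3,x_4)=(x_2\wedge x_3\wedge x_4,\ x_3,\ 1,\ 1).
\]
The chain $0100\le0110\le0111$ shows that this monotone map is not orderly. The proofs of Theorems~\ref{thm:pcv} and~\ref{thm:monlow} now apply, with the spine in place of the word.

\emph{Reduction to PCV.} Decompose both the tree and the formula into heavy paths, and process them bottom-up in $O(\log^2n)$ rounds. In one round we have a heavy path $v_1,\dots,v_m$ of the tree and a heavy path of the formula. All subformulas have been evaluated in the subtrees hanging off the first path. The subformulas hanging off the second path have also been evaluated at $v_1,\dots,v_m$.

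Each operator on the second path then defines a map $\B^m\to\B^m$, which can be evaluated in logarithmic space. We construct a planar chain circuit for each of these maps. Negations are removed as in the proof of Theorem~\ref{thm:nc}, since reversing the order of $[0,q]$ gives circuits for the dual maps. Each required truth value is then one query to PCV.

Conjunctions are trivial. Consider $\E(\varphi\U_I\psi)$ or $\A(\varphi\U_I\psi)$, and let the unknown vector $x$ be that of $\psi$. Let $L_i$ be the least $j>i$ such that $d_j-d_i$ meets the lower bound of $I$, or $m+1$ if there is none. The sequence $L_i$ is nondecreasing. If a path from $v_i$ has a witness among $v_1,\dots,v_m$, then the first $j\ge L_i$ with $x_j=1$ also gives a witness on this path, because the data values are monotonic. Other witnesses do not depend on $x$. So output $i$ depends on $x$ only through this $j$. The sweep
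\begin{equation}\label{eq:z}
z_{m+1}=0,\qquad z_j=\max\big((m+1-j)\,x_j,\ z_{j+1}\big)
\end{equation}
encodes the first one at or after each position. Hence output $i$ equals $h_i(z_{L_i})$, where $h_i(z)$ is output $i$ on the vector $0^{m-z}1^z$. The function $h_i$ is nondecreasing. The row $(z_{L_i})_i$ is obtained by duplications and deletions, so we have a planar chain circuit.

If $x$ is the vector of $\varphi$, then output $i$ depends only on the first $j>i$ with $x_j=0$. So the dual map has the form just described, with $L_i=i+1$.
\end{proof}

Maps computed by planar chain circuits are variation diminishing. Indeed, a nonzero difference at the output of a gate has the same sign as the difference at one of its two adjacent inputs. So Theorem~\ref{thm:p} cannot be applied to the maps above. The same situation occurs for a natural logic over words.

\begin{proposition}\label{prop:c2}
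Over monotonic data words, path checking for MTL with the modalities $\C^2_I$ is NC-equivalent to PCV. The same holds for LTL with the single modality $\C^2_{[0,2]}$, which has a section that is not orderly.
\end{proposition}

\begin{proof}
Use groups as in Corollary~\ref{cor:p}, with the contents $(1),(x),(y),(0)$. The outputs at the first two groups are $x\vee y$ and $x\wedge y$. Raising first $y$ and then $x$ shows that this section is not orderly, and Theorem~\ref{thm:pcv} gives hardness.

For the converse, the proof of Theorem~\ref{thm:mctl} shows that it suffices to give a planar chain circuit for $\C^2_I$. Compute the row~\eqref{eq:z}. Replace each adjacent pair $z_j,z_{j+1}$ by $z_{j+1}$ if $z_j\ge m+1-j$, and by $0$ otherwise. Then take suffix maxima by a sweep. The result $z'_j$ encodes the second one at or after $j$. For a nonempty window $[L_i,R_i]$, output $i$ is $[z'_{L_i}\ge m+1-R_i]$.
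\end{proof}

\begin{corollary}\label{cor:frontier}
The following statements are equivalent.
\begin{enumerate}
\item Tree checking for MCTL over monotonic trees is not in NC.
\item For every logic whose sections are all repeatable, path checking is in NC if, and only if, every section is orderly up to negation.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:mctl}, statement (1) says that PCV is not in NC. This implies (2) by Theorems~\ref{thm:nc} and~\ref{thm:pcv}. If PCV is in NC, then LTL with $\C^2_{[0,2]}$ refutes (2), by Proposition~\ref{prop:c2}.
\end{proof}

\section{Summary and Open Problems}

Logics whose sections are repeatable fall into three classes, with both properties taken up to negation. Orderly logics have path checking in NC. Logics that are not variation diminishing have P-complete path checking. All remaining logics are at least as hard as tree checking for MCTL. Over monotonic words, the counting modalities $\C^k_{[0,2]}$ realize the three classes for $k=1$, $k\ge3$ and $k=2$, respectively.

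The main open problem is whether PCV is in NC. By Theorem~\ref{thm:mctl}, a positive answer to the question of Feng, Lohrey and Quaas would imply this. Any such algorithm must use negation in an essential way, which by Theorem~\ref{thm:monup} is not necessary for CTL or for MTL over monotonic words. A proof of P-hardness, on the other hand, cannot use a gadget that crosses two wires, because planar chain circuits are variation diminishing.

We also do not know whether Theorem~\ref{thm:monup} extends to all orderly modalities that themselves have polylogarithmic monotone depth. Finally, our lower bounds say nothing about sections that are not repeatable, such as those that fail to be orderly only near the end of a word.

\end{document}
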